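# Computing Optimal Sequential Commitments to Pure Actions and Utility Transfers: Polynomial Time for Five Players, NP-Hard for Six

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerberg and Oesterheld [13] study normal-form games in which the players commit one at a time to a pure action and to nonnegative, outcome-conditional payments to later players, with ties broken in favor of earlier players. They compute the leader's optimal commitment in polynomial time for three players and leave larger games open. We classify the problem for every number of players. With four players, the cost of implementing an outcome has a closed form, which gives a nearly linear algorithm. With five players, the problem is still solvable in polynomial time. With six or more, it is strongly NP-hard, even to decide whether the leader can obtain positive utility. The six-player decision problem is NP-complete.

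**Keywords:** Stackelberg Games; Commitment Games; Transferable Utility; Computational Complexity; NP-Hardness

## 1 Introduction

The algorithmic study of commitment goes back to Conitzer and Sandholm [1]. In their simplest setting, the players commit to pure actions in a fixed order, and backward induction solves the game for any number of players. Sauerberg and Oesterheld [13] additionally let each player promise payments, conditional on the outcome, to the players who follow. A firm that sets bonuses for its managers, who then set bonuses for their staff, is an example they give.

Payments change the problem considerably. A promise attached to an outcome that never occurs is free, so each player can use large promises as threats. A later player can override those threats with larger ones. An earlier player can in turn make a threat harmless by paying its intended victim. Sauerberg and Oesterheld handle three players by linear programming [13, Theorem 3.4] and pose the case $n>3$ as an open problem. In this paper, we resolve that problem.

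The game in Table 1 shows what is new with four players. Players 1 and 2 have one action each, Player 3 picks a row, and Player 4 picks a column.

**Table 1: A game in which the leader benefits from weakening a threat.**

| | Left | Right |
|---|---|---|
| Top | $0,0,2,0$ | $3,2,0,0$ |
| Bottom | $0,2,0,0$ | $0,2,0,0$ |

If the leader promises nothing, Player 2 obtains Bottom for free. He promises Player 4 a large sum at (Top, Right), so that Top is worth $0$ to Player 3. To obtain (Top, Right) by paying only Player 2, the leader would have to spend $2$.

Suppose she instead promises $1$ to Player 3 at (Top, Right). Then Top is worth at least $1$ to Player 3, whatever Player 2 threatens. Bottom and (Top, Right) now each cost Player 2 exactly $1$, and he breaks the tie in her favor. Her payment both subsidizes her preferred outcome and raises the cost of the alternative, so she spends only $1$.

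### 1.1 Contributions

All results concern sequential pure commitment in the model of [13], with the game given by its payoff table. Table 3 summarizes them.

In Section 3, we give algorithms.

- For four players, we give a formula for the cost of implementing each outcome. It yields an optimal commitment in $O(|A|\log|A|)$ arithmetic operations, where $A$ is the set of outcomes (Theorem 3.1).
- For five players, we give a polynomial-time algorithm (Theorem 3.3). Its exponent is large, and we do not optimize it.

In Section 4, we show that five is the limit unless $\mathsf P=\mathsf{NP}$.

- For every $n\ge6$, it is strongly NP-hard to tell whether the leader's optimal utility is $1$ or $0$. This holds even if only two players have more than one action (Theorem 4.1).
- For $n=6$, the decision problem is NP-complete (Corollary 4.2).

The main text contains proof sketches. Complete proofs are in the appendices.

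### 1.2 Related Work

The closest work is that of Sauerberg and Oesterheld [13]. We take from it the model and the device of forcing an off-path outcome by a large promise to the last player, which we call pinning. They also show that sequential *mixed* commitment is NP-hard with three players, adapting a reduction from [1]. That reduction encodes a vertex cover in a mixture, so it does not apply to pure commitment. To our knowledge, neither a polynomial algorithm nor a hardness result was known for the pure case with $n\ge4$.

Gupta and Schewe [9] study mixed commitment with payments for two players. Promises that change behavior without being paid are central to the $k$-implementation of Monderer and Tennenholtz [12]. Other protocols for side payments include simultaneous offers [10], staged offers [8], internal transfers [11], and commitments made before sender–receiver communication [7]. These works do not address the chain of commitments considered here.

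Chains of transfers also appear in the Price & Choose mechanism of Echenique and Núñez [2] and its extension by Funaki et al. [4]. There the last player alone selects the alternative, and the outcome is efficient. Our Lemma 2.1(c) expresses a similar effect among outcomes that differ only in the last action. One step of our five-player proof uses the standard contract-theoretic idea of "selling the firm" to the agent.

## 2 Preliminaries

### 2.1 Normal-Form Games

A game has players $1,\dots,n$, a finite set of outcomes $A=A_1\times\dots\times A_n$, and utility functions $u_i:A\to\mathbb R$. Algorithms receive the full table of rational utilities. A **branch** is a maximal set of outcomes that agree in the first $n-1$ actions.

### 2.2 Commitment Games with Payments

The players move in the order $1,\dots,n$ and observe all earlier moves. Player 1 is the leader. Player $i$ commits to an action $a_i$ and a payment function $P:A\to\mathbb R_{\ge0}^{n-i}$, whose coordinates are payments to Players $i+1,\dots,n$. We write $|P(a)|$ for the total paid at $a$, and $u+P$ for the recipients' utilities after these payments.

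Play is subgame perfect. As in [13], Player $i$ lexicographically maximizes the net utilities of Players $i,i-1,\dots,1$.

We define the **value** of an outcome to a player recursively. Let $\mathrm{val}_n(a;u)=u_n(a)$. For $i<n$, a payment function $P$ of Player $i$ **supports** $a$ if $a$ maximizes $\mathrm{val}_{i+1}(\cdot\,;u+P)$ among the outcomes that begin with $a_1,\dots,a_i$. Let

$$\mathrm{val}_i(a;u)=\sup\{u_i(a)-|P(a)| : P\text{ supports }a\}.$$

We omit $u$ when it is clear. The value of a set of outcomes is the largest value of a member. After each action of Player $i$, the zero payment function supports some outcome. Hence the set of outcomes following that action has value at least the minimum of $u_i$ on it.

**Lemma 2.1.**

(a) The supremum is attained. The function $u\mapsto\mathrm{val}_i(a;u)$ is piecewise linear and is $(2^{n-i+1}-1)$-Lipschitz in the maximum norm.

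(b) Every player has an optimal commitment at every history. His utility is the largest value of a remaining outcome, and the outcome reached is a maximizer that is best under his tiebreaking rule. If $a$ maximizes $\mathrm{val}_1$ and $P$ attains $\mathrm{val}_1(a)$, then $(a_1,P)$ is optimal for the leader.

(c) For $i<n$, define the **price** of a branch $d$ as
$$C_i(d)=\min\Big\{\max_{a\in d}\sum_{j>i}(u+P)_j(a) : P\text{ supports some outcome of }d\Big\}.$$
Then $\mathrm{val}_i(a)=\sum_{j\ge i}u_j(a)-C_i(d)$ for every $a\in d$. A minimizing $P$ attains $\mathrm{val}_i(a)$ after one further payment to Player $i+1$ at $a$.

It therefore suffices to compute the leader's price of each branch, together with payments attaining it.

## 3 At Most Five Players

For any $n\ge4$, call the last four players $W,X,Y,Z$, in that order, and write $w,x,y,z$ for their utilities. A **block** is a maximal set of outcomes that agree in the first $n-2$ actions. A **sector** is defined in the same way with $n-3$. Thus $W$ picks a sector, $X$ picks a block in it, $Y$ picks a branch, and $Z$ picks an outcome.

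### 3.1 Four Players

Each branch $d$ has eight **statistics**, with maxima and minima taken over $d$:

$$M=\max z,\quad S=\max(y+z),\quad T=\max(x+y+z),\quad U=\max(w+x+y+z),$$
$$R=\max(x+z),\quad \mu=\min y,\quad \beta=\min x,\quad \alpha=\min(x+y).$$

The other branches in the block of $d$ are its **rivals**. We also use the following quantities.

- $\theta$ is the largest $\mu$ in the block of $d$, and $F(d)=\max\{S(d),M(d)+\theta\}$.
- $\beta^-(d)$ is the smallest $\beta$ of a rival, and $\alpha^+(d)$ is the largest $\alpha$ of a rival.
- $\xi(e)=\min_e x$ for a block $e$, and $\omega$ is the largest $\xi$ in the sector of $d$.

Informally, $\theta$ and $\omega$ are what $Y$ and $X$ can secure against any threat.

**Theorem 3.1.** The prices of a branch $d$ for $Y$ and $X$ are $M(d)$ and $F(d)$. Its price for $W$ is

$$C(d)=\max\Big\{T,\ \ \omega+F,\ \ \max_{\text{rivals }d'}\min\{\beta(d')+F,\ \alpha(d')+M\},\ \ \min\Big\{\beta^-+F,\ \frac{\alpha^++F+R}{2}\Big\}\Big\},\tag{1}$$

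where quantities without an argument refer to $d$. The last two terms are omitted if $d$ has no rival. The second may be omitted if the sector has only one block.

Consequently, in a four-player game with sequential commitment to pure actions and payments, an optimal leader commitment can be computed in $O(|A|\log|A|)$ arithmetic operations.

*Proof Sketch.* To keep $X$ away from the rivals of $d$, Player $W$ wants to raise $\theta$. He can do so for free in a rival that contains a bad outcome for $X$. If there is no such rival, he must raise $y$ throughout $d$ itself, as in Table 1. The last term of (1) is the cheaper of these two options. ∎

Say that $d$ is **held to** $\ell$ if its value for $W$, which is $U(d)-C(d)$, is at most $\ell$. By (1), this holds exactly when one of the following does.

- **(B1)** $U-\ell\le T$.
- **(B2)** $U-\ell\le\omega+F$.
- **(B3)** Some rival $d'$, called a **witness**, has $\beta(d')\ge U-\ell-F$ and $\alpha(d')\ge U-\ell-M$.
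- **(B4)** $d$ has a rival, $\beta^-\ge U-\ell-F$, and $\alpha^+\ge(U-\ell-F)+(U-\ell-R)$.

Both remaining theorems use the next lemma. Put $\gamma=\min\{\beta,\alpha-\theta\}$.

**Lemma 3.2.** Suppose that $d$ does not satisfy (B1).

(a) $U-\ell-F>\gamma(d)$ and $U-\ell-M>\alpha(d)$.

(b) A branch $d'$ in the same block is a witness for $d$ if and only if $\gamma(d')\ge U-\ell-F$ and $\alpha(d')\ge U-\ell-M$. In particular, a witness has strictly larger $\gamma$ and $\alpha$ than $d$.

(c) If $d$ satisfies (B4), then $\gamma(d)<\beta^-(d)$, and every rival attaining $\alpha^+(d)$ has strictly larger $\gamma$ than $d$.

### 3.2 Five Players

With five players, the leader's payments determine the statistics that enter (1). She must make one branch optimal for $W$. Her feasible set is described by disjunctions, and different branches may use different witnesses. We show that a few witnesses suffice for all branches.

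**Theorem 3.3.** In a five-player game with sequential commitment to pure actions and payments, the leader's value of every outcome, and an optimal leader commitment, can be computed in polynomial time.

*Proof Sketch.* Fix a target branch. The other blocks interact with its block only through $\ell$ and $\omega$. Within the block, Lemma 3.2 and an exchange argument show that five branches can supply all the witnesses needed. Four more determine $\theta$, $\beta^-$ and $\alpha^+$. Once the statistics of these nine branches are fixed, the other branches can be treated independently. We enumerate the nine branches and solve a piecewise linear problem in fixed dimension. ∎

## 4 Six or More Players

We reduce from the following problem, which is strongly NP-complete [5; 6, problem SS1]. That is, it remains NP-complete when all its numbers are polynomially bounded.

**Problem 4.1 (Sequencing with Release Times and Deadlines).** Jobs $j=1,\dots,m$ have integer lengths $\tau_j\ge1$, release times $r_j\ge0$ and deadlines $D_j\ge r_j+\tau_j$. Decide whether there are start times $s_j\in[r_j,D_j-\tau_j]$ for which the intervals $[s_j,s_j+\tau_j)$ are pairwise disjoint.

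**Theorem 4.1.** For every fixed $n\ge6$, in $n$-player games with sequential commitment to pure actions and payments, it is NP-hard to distinguish an optimal leader utility of $1$ from one of $0$. This holds even if all of the following are true:

- all utilities are polynomially bounded integers, and the leader's lie in $\{0,1\}$;
- only Players 5 and 6 have more than one action, and Player 6 has two.

*Proof Sketch.* Let $n=6$. Call Player 2 $V$, with utility $v$. Put
$$B=\max_jD_j,\qquad N=20B,\qquad \eta=1/m,\qquad \delta=\eta/64.$$
The game has a single block, shown in Table 2. The leader gets $\delta$ at both outcomes of $t$ and $0$ elsewhere. At the end, we multiply all utilities by $1/\delta$.

**Table 2: The utilities $(v,w,x,y,z)$ in the reduction.**

| Branch | First outcome | Second outcome |
|---|---|---|
| target $t$ | $(0,0,0,0,0)$ | $(0,0,0,0,0)$ |
| obstacle $o$ | $q=(0,\ 3B,\ -6B,\ N,\ 0)$ | $q'=(0,\ 3B,\ N,\ 0,\ 0)$ |
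| job $j$ | $b_j=(\tau_j,\ r_j-3B,\ 5B-2D_j+\tau_j,\ B-\tau_j,\ 0)$ | $b'_j=(2N,\ N,\ N,\ -N,\ -3N)$ |

The leader's payment to $W$ at $b_j$ represents the delay of job $j$ beyond its release time. To implement $t$ or a job, $V$ must keep $W$ away from the obstacle. For $t$, he can do so only through (B4), and with almost no slack. This prevents the leader from noticeably altering several key entries of the table.

If a job misses its deadline, $V$ can profitably implement a job using (B4). If two jobs overlap, he can turn one job into a witness for (B3) and profitably implement another. Lemma 3.2 shows that against a feasible schedule he has no profitable deviation. ∎

**Corollary 4.2.** In the same setting, deciding whether the leader can obtain at least a given utility is NP-complete for $n=6$. For each $n\ge6$, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a commitment with positive leader utility whenever one exists.

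**Table 3: Overview of results for sequential pure commitment with payments.**

| Players | Complexity |
|---|---|
| $n\le3$ | polynomial time [13] |
| $n=4$ | closed form, nearly linear time (Theorem 3.1) |
| $n=5$ | polynomial time (Theorem 3.3) |
| $n=6$ | strongly NP-complete (Theorem 4.1, Corollary 4.2) |
| $n\ge7$ | strongly NP-hard (Theorem 4.1) |

## 5 Conclusion

Assuming $\mathsf P\ne\mathsf{NP}$, optimal sequential commitments to pure actions and payments can be computed in polynomial time exactly when there are at most five players. The hardness is due to the payments, since without them the game is solved by backward induction.

Several questions remain. For $n\ge7$ we prove only NP-hardness, and the problem may be harder. It would be useful to have a practical five-player algorithm. One could also ask how the threshold moves when promises are capped, or when each player may pay only the next one.

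## A Deferred Proofs from Section 2

**Proof of Lemma 2.1.** Each part is proved by downward induction on $i$. Note that $\mathrm{val}_i(a;u)$ does not depend on the utilities of earlier players, and depends on $u_i$ only through the additive term $u_i(a)$.

(a) Let
$$\Delta_a(u)=\max_{a'}\mathrm{val}_{i+1}(a';u)-\mathrm{val}_{i+1}(a;u),$$
where $a'$ ranges over the outcomes beginning with $a_1,\dots,a_i$. Then $P$ supports $a$ exactly when $\Delta_a(u+P)=0$. Any $P$ supports $a$ once we add a payment of $\Delta_a(u+P)$ to Player $i+1$ at $a$. Therefore

$$\mathrm{val}_i(a;u)=u_i(a)-\inf_{P\ge0}\big(|P(a)|+\Delta_a(u+P)\big).\tag{2}$$

By induction, the minimized function is nonnegative, continuous, and affine on each of finitely many polyhedra. Its infimum is thus attained, by linear programming on each piece.

If $\mathrm{val}_{i+1}$ is $L$-Lipschitz, then (2) shows that $\mathrm{val}_i$ is $(2L+1)$-Lipschitz. This gives the stated constant. The epigraph of the infimum is a finite union of projections of polyhedra, so the infimum is piecewise linear.

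(b) The case $i=n$ is immediate. When Player $i$ moves, the net utilities of earlier players depend only on the outcome. Among the remaining outcomes that maximize $\mathrm{val}_i$, let $a$ be lexicographically best for Players $i-1,\dots,1$.

By induction, any commitment of Player $i$ leads to an outcome that its payments support. So no commitment is lexicographically better for him than receiving $\mathrm{val}_i(a)$ at $a$.

Now let him commit to $a_i$ and to a $P$ attaining $\mathrm{val}_i(a)$. Then $a$ is one of the maximizers for Player $i+1$. By induction, the outcome reached is lexicographically at least as good as $a$ for Players $i,\dots,1$. The upper bound is therefore attained. The outcome reached is supported by $P$, so it also maximizes $\mathrm{val}_i$.

(c) On a branch $d$, the function $\mathrm{val}_{i+1}(\cdot\,;u+P)$ differs from $\sum_{j>i}(u+P)_j$ by a constant. This is trivial for $i+1=n$ and is the induction hypothesis otherwise. So if $P$ supports $a\in d$, then $a$ maximizes this sum on $d$.

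Conversely, suppose that $P$ supports some outcome of $d$, and let $a\in d$. Pay Player $i+1$ at $a$ until the sum at $a$ equals its maximum on $d$. The new payments support $a$ and leave that maximum unchanged. Hence the least $|P(a)|$ among payments supporting $a$ is $C_i(d)-\sum_{j>i}u_j(a)$. ∎

## B Deferred Proofs from Section 3

For functions $\phi,\psi$ on a branch, we repeatedly use

$$\max(\phi+\psi)-\max\psi\ge\min\phi.\tag{3}$$

For example, $S-M\ge\mu$, $T-R\ge\mu$, $T-S\ge\beta$, $T-M\ge\alpha$ and $U-T\ge\min w$. Payments to $W,X,Y,Z$ can only increase each statistic.

To **pin** an outcome $a$ is to pay $Z$ so much at $a$ that $a$ attains all five maxima of its branch. This leaves $\mu,\beta,\alpha$ unchanged. Afterwards, differences of maxima can be read off at $a$. For instance, $T-S=x(a)$ and $U-M=(w+x+y)(a)$.

To **isolate** $a$ is to pay $Y$ a large constant throughout the branch of $a$ and then pin $a$. This leaves $\xi$ unchanged and makes $F$ arbitrarily large for every rival.

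Every "large" amount below needs only to exceed a fixed linear expression in numbers already chosen, so it has polynomial encoding length.

### B.1 Four Players

**Proof of Theorem 3.1.** Primes on statistics denote their values after the payments under discussion. The price for $Y$ is $M$, by Lemma 2.1(c). Thus a branch has value $S-M$ for $Y$.

*The price for $X$.* Suppose that the payments of $X$ make $d$ optimal for $Y$. Then $S'(d)-M'(d)\ge\theta$ by (3), so $S'(d)\ge F(d)$. Conversely, $X$ can pay $Y$ at one outcome of $d$ so that $S'(d)=F(d)$, and pin a minimizer of $y$ in every rival. So the price is $F$, and a branch has value $T-F$ for $X$.

We record three consequences.

1. By (3), $T-F\ge\min\{\beta,\alpha-\theta\}$.
2. A branch with $\mu=\theta$ has $F=S$, and hence value at least $\beta$ for $X$. So every block $e$ has value at least $\xi(e)$ for $X$.
3. After a minimizer of $x$ in $e$ is isolated, $e$ has value at most $\xi(e)$ for $X$.

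**Necessary:** Suppose that the payments of $W$ make $d$ optimal for $X$. Put $E=T'(d)$ and $\lambda=E-F(d)$. Since $F'(d)\ge F(d)$, every branch of the sector now has value at most $\lambda$ for $X$. We show that $E$ is at least each term of (1).

Clearly $E\ge T$, and consequence 2 gives $\lambda\ge\omega$.

For a rival $d'$, consequence 1 gives
$$\min\{\beta(d'),\alpha(d')-\theta'\}\le E-F'(d).$$
Since $F'(d)\ge F$ and $F'(d)\ge M+\theta'$, either $\beta(d')+F\le E$ or $\alpha(d')+M\le E$.

For the last term, suppose that $\beta^->\lambda$. The same inequality then gives $\alpha^+\le\lambda+\theta'$. By consequence 2, no rival attains $\theta'$, so $\theta'=\mu'(d)$. Thus $E\ge R+\theta'$ by (3). Combining these bounds gives $\alpha^+\le(E-F)+(E-R)$, as required.

**Sufficient:** Let $E$ be the right side of (1). Put $\lambda=E-F$ and $\theta^*=F-M\ge\theta$. In every other block of the sector, isolate a minimizer of $x$. Those blocks then have value at most $\omega\le\lambda$ for $X$. This is the only use of the second term of (1), so that term can be omitted when there is no other block.

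If $d$ has rivals, we distinguish two cases.

*Case 1: some rival $d''$ has $\beta(d'')\le\lambda$.* Raise $y$ to $\max\{y,\theta^*\}$ throughout $d''$. Then $\theta'=\theta^*$ and $F'(d)=F$. In each rival with $\beta\le\lambda$, pin a minimizer of $x$. Its value for $X$ is then at most $\lambda$. Every other rival $d'$ has $\alpha(d')\le E-M$, by the third term. Pin a minimizer of $x+y$ there. Its value is then at most $\alpha(d')-\theta^*\le\lambda$.

*Case 2: $\beta^->\lambda$.* Put $\hat\theta=\min\{\theta^*,E-R\}$. The last two terms of (1) give $\alpha^+\le\lambda+\hat\theta$. Raise $y$ to $\max\{y,\hat\theta\}$ throughout $d$. Then
$$T'(d)\le\max\{T,R+\hat\theta\}\le E,\qquad S'(d)\le\max\{S,M+\hat\theta\}\le F,\qquad \hat\theta\le\theta'\le\theta^*.$$
So $F'(d)=F$. Pin a minimizer of $x+y$ in each rival. Its value for $X$ is then at most $\alpha^+-\hat\theta\le\lambda$.

Finally, whether or not $d$ has rivals, pay $X$ at one outcome of $d$ so that $T'(d)=E$. Now $d$ has value $\lambda$ for $X$ and is optimal for him. This proves (1).

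*Running time.* All terms of (1) except the third can be computed for all branches in linear time. In the third term we may allow $d'=d$, since $\alpha(d)+M\le T$. The inner minimum equals $\beta(d')+F$ exactly when $\alpha(d')-\beta(d')\ge F-M$. Sort each block by $\alpha-\beta$, and store prefix maxima of $\alpha$ and suffix maxima of $\beta$. The third term then takes one binary search per branch. Lemma 2.1 identifies a best outcome, and the payments above are constructed in linear time. ∎

**Proof of Lemma 3.2.**

(a) We have $U-\ell>T$. By (3), $T-F\ge\gamma(d)$ and $T-M\ge\alpha(d)$.

(b) Since $F\ge M+\theta$, the inequality $\alpha(d')\ge U-\ell-M$ implies $\alpha(d')-\theta\ge U-\ell-F$. So $\beta(d')$ may be replaced by $\gamma(d')$ in (B3). By (a), $d$ itself does not satisfy the resulting inequalities.

(c) Put $\lambda=U-\ell-F$. By (a) and (B4), $\gamma(d)<\lambda\le\beta^-$. It remains to show that $\alpha^+\ge\lambda+\theta$. If a rival $d'$ attains $\theta$, then $\alpha^+\ge\beta(d')+\theta\ge\lambda+\theta$. Otherwise $\theta=\mu(d)\le T-R<U-\ell-R$, and the claim follows from (B4). ∎

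### B.2 Five Players

Let $n=5$. Fix a target branch $c$ in a block $e$, and discard all outcomes with a different leader action. By Lemma 2.1(c), we must minimize $U(c)$ over leader payments and numbers $\ell$, subject to the following condition on the game after payments:

$$U(c)-C(c)\ge\ell,\quad\text{and every other branch is held to }\ell.\tag{4}$$

**Lemma B.1.** Fix the payments on $e$, let $\xi$ be the resulting minimum of $x$ on $e$, and fix numbers $\ell$ and $\omega\ge\xi$. The payments outside $e$ can be chosen so that the sector of $e$ has this $\omega$, and all branches outside $e$ are held to $\ell$, if and only if the original utilities satisfy the following.

(i) Every other sector has $\min w\le\ell$.

(ii) Every other block of the sector of $e$ has $\min x\le\omega$ and $\min\{\min w,\ \min(w+x)-\omega\}\le\ell$.

(iii) Either $\xi=\omega$, or some other block of the sector of $e$ has $\min w\le\ell$.

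*Proof.* **Necessary:** Since payments are nonnegative, it suffices to prove the conditions for the utilities after payments. Condition (i) holds because $W$ can pick a sector and pay nothing.

For another block $e'$ of the sector of $e$, put
$$\rho=\min\{\min_{e'}w,\ \min_{e'}(w+x)-\omega\}.$$
Let $W$ pay $X$ the amount $w(a)-\rho\ge0$ at each $a\in e'$, and isolate a minimizer of $x$ in every other block. For $X$, the block $e'$ now has value at least $\omega$, and the other blocks have value at most $\omega$. So these payments support an outcome of $e'$, at which $W$ keeps $\rho$. Hence $\rho\le\ell$. Together with the definition of $\omega$, this gives (ii). If $e'$ attains $\omega$, then $\rho=\min_{e'}w$, which gives (iii).

**Sufficient:** By (1), a block in which $a$ is isolated has value at most $\min\{w(a),(w+x)(a)-\omega\}$ for $W$.

If $\xi<\omega$, take a block provided by (iii). Raise $x$ to $\max\{x,\omega\}$ on it, and isolate a minimizer of $w$ there. In the remaining blocks of the sector other than $e$, isolate an outcome provided by (ii).

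In any other sector, take a minimizer $a$ of $w$. Pay $X$ a large constant throughout its block and isolate $a$. That block has value at most $w(a)\le\ell$ for $W$. The other blocks of that sector satisfy (B2), since its $\omega$ is large. ∎

**Lemma B.2.** Some optimal solution of (4) has a set $I$ of at most five branches of $e$, including $c$, with the following property. Every branch $d\ne c$ of $e$ that satisfies (B3), but neither (B1) nor (B2), has a witness in $I$.

*Proof.* Take an optimal solution with $\ell=U(c)-C(c)$, and put $\lambda=C(c)-F(c)$. Divide the rivals of $c$ that satisfy (B1) into two classes: those with $\beta\le\lambda$ and those with $\beta>\lambda$. We modify one representative of each nonempty class by paying $X$ a constant throughout it.

- In the first class, take a branch with largest $\alpha$, and raise it until $\beta=\lambda$.
- In the second class, take a branch with largest $\beta$, and raise it until its $\alpha$ equals the largest $\alpha$ in that class.

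Each representative now has the largest $\alpha$ and the largest $\beta$ in its class.

We check that (4) still holds. The representatives still satisfy (B1), since $U-T$ is unchanged. All other branches keep their statistics, and $\theta$ is unchanged. Formula (1) is nondecreasing in $\omega$ and in the $\alpha$ and $\beta$ of rivals. So all branches other than $c$ remain held to $\ell$.

It remains to see that no term of (1) for $c$ exceeds the old $C(c)$. The first term is unchanged. For the others, note that every branch with $\beta\le\lambda$ keeps this property.

- *Second term.* We had $\xi(e)\le\omega\le\lambda$. So $\xi(e)\le\lambda$ still holds, and therefore $\omega\le\lambda$ does too.
- *Third term.* The first representative has $\beta=\lambda$. The second has the old $\alpha$ of a rival with $\beta>\lambda$, which is at most $C(c)-M(c)$.
- *Fourth term.* If $\beta^-(c)\le\lambda$ held before, it still holds. Otherwise the first class is empty and $\alpha^+(c)$ is unchanged. In that case the expression $(\alpha^++F+R)/2$ was at most $C(c)$, and it is unchanged.

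The modified solution is thus optimal. In it, let $I$ consist of the following branches, whenever they exist: $c$; the two representatives; a branch with smallest $\beta$; and a branch with largest $\alpha$ among those satisfying $\gamma=\alpha-\theta$.

Let $d$ be as in the statement, and let $d'$ be a witness for $d$ with largest $\alpha$. By Lemma 3.2(b), it suffices to find a member of $I$ whose $\gamma$ and $\alpha$ are at least those of $d'$. If $d'=c$, we are done. If $d'$ satisfies (B1), a representative will do. So assume neither.

Since $d$ fails (B2), Lemma 3.2(b) gives $\gamma(d')>\omega$. By Lemma 3.2(a), $d'$ then fails (B2). It also fails (B3), because a witness for $d'$ would be a witness for $d$ with larger $\alpha$. So $d'$ satisfies (B4), and $\gamma(d')<\beta^-(d')$.

If $\gamma(d')=\beta(d')$, then $d'$ is the unique branch with smallest $\beta$ and lies in $I$. Otherwise $\gamma(d')=\alpha(d')-\theta$, and the last member of $I$ will do. ∎

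**Proof of Theorem 3.3.** Enumerate all sets $J$ of nine branches of $e$ that contain $c$. If $e$ has fewer than nine branches, let $J$ contain all of them.

Write $\sigma(d)\in\mathbb R^8$ for the statistics of $d$ after payments. Call such a vector *achievable* if some nonnegative payments on $d$ produce it. Let $\theta_J$ be the largest $\mu$ in $J$. Let $F_J$ and $C_J$ denote $F$ and $C$ computed with $\theta_J$ in place of $\theta$ and with rivals restricted to $J$.

Consider the following conditions on the at most $74$ variables $\ell$, $\omega$ and $(\sigma(d))_{d\in J}$.

1. Each $\sigma(d)$ with $d\in J$ is achievable.
2. With $\xi=\min_{d\in J}\beta(d)$, we have $\omega\ge\xi$ and conditions (i)–(iii) of Lemma B.1.
3. $U(c)-C_J(c)\ge\ell$, and $U(d)-C_J(d)\le\ell$ for all $d\in J\setminus\{c\}$.
4. Each branch $d\notin J$ of $e$ has an achievable $\sigma(d)$ such that:
   - $\mu(d)\le\theta_J$;
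   - $\beta(d)$ is at least the second smallest $\beta$ in $J$, and $\alpha(d)$ is at most the second largest $\alpha$ in $J$, counting multiplicities;
   - $U(d)-C_J(d)\le\ell$;
   - $\min\{\beta(d)+F_J(c),\ \alpha(d)+M(c)\}\le U(c)-\ell$.

*Correctness.* Given a solution of 1–4, choose payments on $e$ achieving these statistics, and extend them by Lemma B.1. By the first two items of condition 4, restricting to $J$ does not change $\theta$, $\xi(e)$, or any $\beta^-(d)$ or $\alpha^+(d)$. Hence $C(d)\ge C_J(d)$ on $e$, and all branches other than $c$ are held to $\ell$. Condition 3 and the last item of condition 4 give $C(c)\le U(c)-\ell$. So (4) holds.

Conversely, take the optimal solution from Lemma B.2. Let $J$ contain $I$, two branches with the smallest values of $\beta$, two with the largest values of $\alpha$, and one with the largest $\mu$. At most nine branches are needed, since $I$ already contains a minimizer of $\beta$. Conditions 1–4 then hold. So the price of $c$ is the least $U(c)$ allowed by 1–4, over all $J$.

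*Running time.* A vector $\sigma(d)$ is achievable exactly when the eight statistics can be assigned to outcomes of $d$ so that the following holds for every $a\in d$. Some vector in $\mathbb R^4$ dominates $(w,x,y,z)(a)$, obeys all eight bounds given by $\sigma(d)$, and meets with equality the bounds assigned to $a$.

There are $|A_5|^8$ assignments. For each of them, eliminate the four variables of each outcome separately, by Fourier–Motzkin elimination. This describes the achievable vectors as a union of polynomially many polyhedra, each with polynomially many inequalities.

The other requirements in condition 4 form a constant-size combination of weak linear inequalities, using only "and" and "or". For each $d\notin J$ separately, expand this combination and eliminate the eight variables $\sigma(d)$ from each resulting polyhedron. Eliminating a fixed number of variables takes polynomial time.

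Conditions 1–4 are now a polynomial-size and/or combination of weak linear inequalities in at most $74$ variables. In fixed dimension, the faces of a hyperplane arrangement can be listed in polynomial time [3]. The conditions have constant truth value on each face and define a closed set. So we can minimize $U(c)$ by solving one linear program over the closure of each feasible face.

Given a minimizer, we recover the eliminated variables, and thus the payments, by linear programming over the polyhedra above. We repeat this for every branch $c$ and apply Lemma 2.1. ∎

## C Deferred Proofs from Section 4

We work with the game in Table 2. It has one block, so we omit the second term of (1) and condition (B2). The original utilities satisfy $v\ge0$ and $w\ge-3B$ everywhere. At each $b_j$, they satisfy

$$w<0,\qquad 0<x<N,\qquad y\ge0,\qquad w+x\ge1,\qquad x+y=6B-2D_j\ge4B.\tag{5}$$

### C.1 What Player $V$ Cannot Do

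**Lemma C.1.** Add arbitrary nonnegative amounts to the utilities in Table 2. In the resulting game, let $c\ne o$ be optimal for $W$, with value $\ell$. Put $\lambda=C(c)-F(c)$ and $K=C(c)-M(c)$, and suppose that $\ell+K\le3B$. Then

$$\theta\ge0,\qquad \beta(o)\le\lambda\le K-\theta,\qquad K\le6B,\tag{6}$$

and one of the following holds.

(I) Some branch $d\ne c$ has $\min_dw\le\ell$ and $\beta(d)\le\lambda$.

(II) Every branch other than $o$ has $\alpha\le K$, and $(w+x)(q)+(w+y)(q')\le2\ell+K$.

*Proof.* Since $W$ can pay nothing, $\ell\ge-3B$, and so $K\le6B$. Also $K\ge T(c)-M(c)\ge\alpha(c)\ge0$. Hence $\ell\le3B$ and $2\ell+K\le6B$.

Let $\mathcal D$ be the set of branches with $\alpha>K$. It does not contain $c$. It contains $o$, since $\alpha(o)\ge14B$. By the third term of (1), every member of $\mathcal D$ has $\beta\le\lambda$. Together with $\theta\ge\mu(t)\ge0$ and $F(c)\ge M(c)+\theta$, this proves (6). As $\beta(o)\ge-6B$, we also get $\theta\le12B$.

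Suppose that (I) fails. Then every member of $\mathcal D$ has $\min w>\ell$, and so fails (B1). Take $d\in\mathcal D$ with largest $\gamma$. It is held to $\ell$. By Lemma 3.2(b) it has no witness, so it satisfies (B4). By Lemma 3.2(c), a rival attaining $\alpha^+(d)$ lies outside $\mathcal D$. Hence $\alpha^+(d)\le K$, which forces $\mathcal D=\{d\}=\{o\}$.

For the statistics of $o$, (B4) now gives
$$(U-F)+(U-R)\le2\ell+K\le6B.$$
By (3), $U-R\ge\min_o(w+y)\ge3B$, so $U-F\le3B$. Again by (3),
$$U-F\ge\min\{(w+x)(q),\ (w+x)(q'),\ \min_o(w+x+y)-\theta\}.$$
The last two entries are at least $23B$ and $5B$, respectively. So $U-F\ge(w+x)(q)\ge-3B$. It follows that $U-R\le9B<(w+y)(q)$, and hence $U-R\ge(w+y)(q')$. This proves (II). ∎

### C.2 What Player $V$ Can Do

Call a game **tidy** if it arises from Table 2 by nonnegative additions to $w,x,y,z$ such that:

- $w,x,y$ are unchanged on $t$;
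- $w(q)$, $x(q)$, $w(q')$ and $y(q')$ are unchanged;
- for every job $j$, the entries $x(b'_j)$ and $y(b'_j)$ are unchanged, and $w(b_j)\le0$.

In a tidy game, every branch has $\mu\le0$, every branch other than $o$ has $\alpha\le0\le\beta$, and $\beta(o)=-6B$. We write
$$f_j=(v+w)(b_j),\qquad g_j=(v+w+x)(b_j),\qquad h_j=(v+w+x+y)(b_j).$$

**Lemma C.2.** In a tidy game, fix a branch $c\ne o$ and numbers $\lambda_V,\lambda_W,\lambda_X,\lambda_Y$. Suppose that $V$ has payments after which the following hold.

(i) At both outcomes of $c$, the four partial sums of the net utilities of $V,W,X,Y$ are at least the corresponding partial sums of $\lambda_V,\lambda_W,\lambda_X,\lambda_Y$.

(ii) $\theta\le\lambda_Y$ and $\beta(o)\le\lambda_X$, and every rival of $c$ has $\beta\le\lambda_X$ or $\alpha\le\lambda_X+\lambda_Y$.

(iii) Every rival of $c$ is held to $\lambda_W$.

Then $c$ has value at least $\lambda_V$ for $V$.

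*Proof.* Let $\Sigma=\max_c(v+w+x+y+z)$ before the payments of $V$, and put $\lambda_Z=\Sigma-\lambda_V-\lambda_W-\lambda_X-\lambda_Y$. His payments preserve the total net utility of these five players. So (i) gives, for $c$,
$$M\le\lambda_Z,\qquad S\le\lambda_Y+\lambda_Z,\qquad T\le\lambda_X+\lambda_Y+\lambda_Z,\qquad U\le\Sigma-\lambda_V.$$
By (ii), $F(c)\le\lambda_Y+\lambda_Z$, and each term of (1) is at most $\lambda_X+\lambda_Y+\lambda_Z$.

Pay $W$ at one outcome of $c$ until $U(c)=\Sigma-\lambda_V$. Then $c$ has value at least $\lambda_W$ for $W$, and is optimal for him by (iii). So its price for $V$ is at most $\Sigma-\lambda_V$. ∎

**Lemma C.3.** In the setting of Lemma C.2, suppose that $-3B\le\lambda_W\le0$, that $\lambda_X,\lambda_Y\ge0$, and that $\lambda_X+\lambda_Y=-2\lambda_W$. Suppose also that:

- after payments of $V$ inside $c$, we have $\beta(c)\ge\lambda_X$ and $\mu(c)=\lambda_Y$;
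- every job $k\ne c$ has $w(b_k)\le\lambda_W$ or $(w+x+y)(b_k)\le-\lambda_W$.

Then $V$ can achieve (ii) and (iii) by payments to $Z$ outside $c$.

*Proof.* Tidiness gives $\theta=\lambda_Y$ and (ii). Moreover, $\alpha(c)\ge\beta(c)+\mu(c)\ge-2\lambda_W$.

Pin $b_k$ in each job $k\ne c$, and pin an outcome of $t$ if $c\ne t$. If the pinned outcome has $w\le\lambda_W$, its branch satisfies (B1). Otherwise it has $w+x+y\le-\lambda_W$. Its branch then satisfies
$$U-\lambda_W-M\le-2\lambda_W\le\alpha(c),\qquad U-\lambda_W-F\le-2\lambda_W-\theta=\lambda_X\le\beta(c),$$
so $c$ is a witness.

In $o$, pay $Z$ so that $q$ and $q'$ have equal $w+x+y+z$. Then $U-F\le(w+x)(q)=-3B$ and $U-R\le(w+y)(q')=3B$. Since $\beta^-(o)\ge0\ge-3B-\lambda_W$ and $\alpha^+(o)\ge-2\lambda_W$, the obstacle satisfies (B4). ∎

**Lemma C.4.** Suppose that in a tidy game every branch has value less than $\eta$ for $V$. Then:

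(a) $f_j+h_j<2\eta$ for every job $j$;

(b) no two distinct jobs $i,j$ satisfy both $w(b_i)\le f_j-\eta$ and $(w+x)(b_i)\le g_j-\eta$.

*Proof.* We use throughout that $\eta\le1\le\tau_k$ for all $k$.

(a) Suppose otherwise. Among the jobs violating (a), take $j$ with largest $f_j$. Put
$$\lambda_V=\eta,\qquad \lambda_W=\min\{0,f_j-\eta\},\qquad \lambda_Y=\min\{y(b_j),-2\lambda_W\},\qquad \lambda_X=-2\lambda_W-\lambda_Y.$$
Then $\lambda_W\ge-3B$ and $0\le\lambda_X,\lambda_Y\le6B$. The sum $(x+y)(b_j)=h_j-f_j$ is positive and at least $2(\eta-f_j)$. So it is at least $-2\lambda_W$, and hence $\lambda_X\le x(b_j)$.

Let $V$ raise $y(b'_j)$ from $-N$ to $\lambda_Y$. Then $\beta(j)\ge\lambda_X$ and $\mu(j)=\lambda_Y$. Condition (i) holds at $b_j$ by the choice of the four numbers. It holds at $b'_j$ because the net utilities there are $(N-\lambda_Y,\ w(b'_j),\ N,\ \lambda_Y)$, which dominate those numbers coordinatewise.

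Consider a job $k\ne j$ with $w(b_k)>\lambda_W$. By tidiness, $\lambda_W<0$, so $\lambda_W=f_j-\eta$. Then $f_k=\tau_k+w(b_k)>f_j$, so $k$ satisfies (a). Therefore
$$(w+x+y)(b_k)=h_k-\tau_k<2\eta-2\tau_k-w(b_k)<-\lambda_W.$$
By Lemmas C.3 and C.2, branch $j$ has value at least $\eta$ for $V$. This is a contradiction.

(b) Suppose that $i,j$ satisfy both inequalities. Keeping $i$ fixed, we may assume that $j$ has the largest $g_j$ among the jobs other than $i$ that satisfy the first. Put
$$\lambda_V=\eta,\qquad \lambda_W=w(b_i),\qquad \lambda_X=g_j-\eta-\lambda_W,\qquad \lambda_Y=0.$$
Then $\lambda_X\ge x(b_i)>0$, and $\lambda_W+\lambda_X\ge1$ by (5).

The partial sums of these four numbers are at most $\tau_j,f_j,g_j,h_j$, respectively. So (i) holds at $b_j$ with no payments. Each of these bounds is at most $3B+2$, since $f_j\le g_j\le h_j<2\eta-f_j$ by (a). The partial sums at $b'_j$ are at least $2N$, so (i) holds there too.

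Let $V$ raise $x(b_i)$ to $\lambda_X$, and raise both $y(b_i)$ and $x(b'_i)$ by a large amount. Then $\beta(i)=\lambda_X$, $\mu(i)=-N$, and $\alpha(i)$ is as large as we wish. With tidiness, this gives (ii).

Pin $b_k$ in every job $k\ne j$, pin $q$, and pin an outcome of $t$. A job with $w(b_k)\le\lambda_W$ satisfies (B1), and this includes $i$. Any other job $k\ne j$ has $f_k-\eta\ge w(b_k)>w(b_i)$. So $g_k\le g_j$, and
$$(w+x)(b_k)=g_k-\tau_k\le\lambda_W+\lambda_X.$$
The pinned outcomes of $o$ and $t$ also have $w+x\le\lambda_W+\lambda_X$. All these branches thus satisfy $U-\lambda_W-F\le\lambda_X=\beta(i)$. Since $\alpha(i)$ is large, $i$ is a witness for each of them.

This proves (iii). By Lemma C.2, branch $j$ has value at least $\eta$ for $V$, again a contradiction. ∎

### C.3 The Reduction

**Proof of Theorem 4.1.** Let $n=6$. The leader's optimal utility lies in $[0,\delta]$. We show that it is $\delta$ if a feasible schedule exists, and that a feasible schedule exists if it is positive.

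**⇒:** Let $(s_j)$ be a feasible schedule. At each $b_j$, the leader pays $s_j-r_j$ to $W$ and $2(D_j-s_j-\tau_j)$ to $X$. She pays nothing else. The resulting game is tidy, and
$$w(b_j)=s_j-3B,\qquad (w+x)(b_j)=2B-s_j-\tau_j,$$
$$f_j=s_j+\tau_j-3B<0,\qquad g_j=2B-s_j,\qquad h_j=-f_j.$$

Apply Lemmas C.3 and C.2 with $c=t$ and all four numbers zero. They show that $t$ has value at least $0$ for $V$. The obstacle has value at most $0$ for him, since $v=0$ there.

Suppose that some job $j$ has positive value for $V$. The total $v+w+x+y+z$ is $h_j>0$ at $b_j$ and $0$ at $b'_j$. By Lemma 2.1(c), $V$ has payments after which $j$ is optimal for $W$ and $U(j)<h_j$. Define $\ell,\lambda,K$ in that game as in Lemma C.1. The outcome $b_j$ shows that
$$C(j)\ge T(j)\ge h_j-f_j,\qquad F(j)\ge h_j-g_j,\qquad M(j)\ge0.$$
Therefore
$$\ell<f_j,\qquad \ell+\lambda<g_j,\qquad \ell+K<h_j\le3B.$$

In particular, $2\ell+K<0$. This rules out (II), because $(w+x)(q)+(w+y)(q')$ is $0$ in Table 2 and can only increase. So (I) holds. Since $\ell<0$, the branch it provides is a job $i\ne j$. Since also $\lambda\le6B<N$, both inequalities of (I) hold at $b_i$. They then hold before the payments of $V$ as well, so
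$$s_i-3B\le\ell<f_j,\qquad 2B-s_i-\tau_i\le\ell+\lambda<g_j.$$
These say that $s_i<s_j+\tau_j$ and $s_j<s_i+\tau_i$. The two jobs overlap, which is a contradiction.

Thus $t$ is optimal for $V$. The leader pays nothing on $t$, so she obtains $\delta$.

**⇐:** Suppose that the leader's optimal utility is positive. By Lemma 2.1, she has payments that make $t$ optimal for $V$ and total less than $\delta$ at each outcome of $t$. The optimal value of $V$ is then less than $\delta$. It is also nonnegative, since $v\ge0$.

*Step 1: her payments are nearly tidy.* Add payments of $V$ attaining his price of $t$. In the resulting game, $t$ is optimal for $W$ and $U(t)\le\delta$. Define $\ell,\lambda,K$ as in Lemma C.1, with $c=t$. Since $C(t)$, $F(t)$ and $M(t)$ are nonnegative,
$$\ell\le\delta,\qquad \ell+\lambda\le\delta,\qquad \ell+K\le\delta.$$

Alternative (I) fails. Indeed, $o$ has $\min w\ge3B$, and each job has $\min w+\beta\ge1$ by (5). So (II) holds, and
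$$0\le(w+x)(q)+(w+y)(q')\le2\ell+K\le\ell+\delta\le2\delta.$$
Each of these four entries of $o$ has therefore been raised by at most $2\delta$. Also $\ell\ge-\delta$, so $K\le2\delta$. Every job thus has $\alpha\le2\delta$. By (5), this minimum is attained at $b'_j$. So $x(b'_j)$ and $y(b'_j)$ have been raised by at most $2\delta$.

Next, both outcomes of a job $j$ have $w+x\ge1$ and $w+x+y\ge1$. By (3) and (6), its statistics satisfy
$$U-\ell-F\ge1-\theta-\ell\ge1-(\ell+K)+\lambda>\beta(o),\qquad U-\ell-M\ge1-\ell>K.$$
The first inequality excludes (B4), and excludes $o$ as a witness. The second excludes all other witnesses, by (II). So $j$ satisfies (B1). By (3), $\min_jw\le\ell$, and hence $w(b_j)\le\delta$.

These bounds hold for the combined payments of the leader and $V$, so they hold for her payments alone. Delete her payments to $V$, which can only lower his values. Then lower each of her other payments by at most $2\delta$ so as to obtain a tidy game. By Lemma 2.1(a), the values of $V$ are $31$-Lipschitz. In this tidy game they are therefore all below $\delta+62\delta<\eta$, and Lemma C.4 applies.

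*Step 2: extracting a schedule.* In the tidy game, put $s_j=w(b_j)+3B\ge r_j$. By (5),
$$f_j+h_j=2f_j+(x+y)(b_j)\ge2(s_j+\tau_j-D_j).$$
So Lemma C.4(a) gives $s_j+\tau_j<D_j+\eta$.

Renumber the jobs so that $(w+x)(b_j)$ is nonincreasing in $j$. Then $(w+x)(b_{j+1})\le g_j-\tau_j\le g_j-\eta$. By Lemma C.4(b), $w(b_{j+1})>f_j-\eta$. Equivalently, $s_{j+1}>s_j+\tau_j-\eta$.

Adding these inequalities gives, for all $i\le k$,
$$r_i+\tau_i+\dots+\tau_k<D_k+(k-i+1)\eta\le D_k+1.$$
The left side is an integer, so it is at most $D_k$. Now run the jobs in this order, each as early as possible. Job $k$ finishes at time $\max_{i\le k}(r_i+\tau_i+\dots+\tau_k)\le D_k$. So the schedule is feasible.

Finally, multiply all utilities by $1/\delta=64m$. By strong NP-completeness we may take $B$ polynomially bounded, so the utilities become polynomially bounded integers.

For $n>6$, append players with one action each. Then $\mathrm{val}_6=u_6$ still holds. By (2), the values of the first six players are unchanged, since payments to the new players affect no later choice. ∎

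**Proof of Corollary 4.2.** In a six-player game, a given leader commitment can be evaluated in polynomial time. Theorem 3.3 gives all values of Player 2, and Lemma 2.1(b) then gives the leader's utility. The same is true in the padded games of Theorem 4.1. An algorithm that finds commitments with positive utility would therefore decide Problem 4.1. This proves the second claim.

For the first claim, it remains to show that some optimal commitment has polynomial encoding length. Call a continuous function *short* if it is affine on each of finitely many polyhedra covering its domain, where each defining inequality and each affine piece has polynomial encoding length. The number of inequalities and pieces is unrestricted. Sums, differences and maxima of polynomially many short functions are short.

We use the following fact [14, Theorem 10.2]. If a rational polyhedron in $\mathbb R^k$ is defined by inequalities of encoding length at most $L$, then it is generated by points and rays of encoding length polynomial in $k$ and $L$, and conversely. By projecting the generators, we see that its coordinate projections are again defined by inequalities of polynomial length.

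Suppose that $\mathrm{val}_{i+1}$ is short. The epigraph of the infimum in (2) is then a finite union of such projections. Subdivide the domain by the inequalities of these projections that do not involve the epigraph coordinate, and by pairwise comparisons of the affine bounds given by their other inequalities. On the closure of each full-dimensional cell, the infimum equals one of those affine bounds. So $\mathrm{val}_i$ is short.

With six players, this step is applied only a constant number of times. Hence, for the given utilities, the function that the leader minimizes in (2) is short. Since $P\ge0$, its minimum is attained at a vertex of one of its pieces, and that vertex has polynomial encoding length. Adding the payment $\Delta_a(u+P)$ to Player 2 preserves this bound. So an optimal commitment is a polynomial-size certificate, and the problem is in NP. ∎
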